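# Offline Policy Interval Estimation without Realizability: Uniform Integrability Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

When offline data do not cover a target policy, they determine its value only up to an interval. An existing estimator recovers this optimal interval if the projected importance weight belongs to a known compact function class, and otherwise has an error guarantee of $2\frac{1+\gamma}{1-\gamma}$ times the approximation error. We remove the realizability assumption. On any standard Borel space, a known uniformly integrable tail bound on the weight suffices for almost sure convergence to the optimal interval, and the estimator remains valid when the bound is false. On uncountable state spaces no weaker tail condition suffices, and we determine the exact asymptotic minimax error under every tail condition. In particular, the best approximation factor is $\frac{2}{1-\gamma}$. We also prove a finite-sample bound that holds for every instance and yields rates within a logarithmic factor of minimax.

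## 1 Introduction

Offline policy evaluation (OPE) asks how much reward a policy would collect, using only transitions recorded in advance. Most guarantees assume that the data explore the region visited by the policy, and that a given function class contains its Q-function or importance weight.

The paper *Offline Policy Interval Estimation without Sufficient Exploration or Realizability*, cited below as [OPI], examines what remains without these assumptions. Its Theorem 4.1 expresses the irreducible bias of OPE through a projected importance weight $w^\sharp$. Its Theorem 7.7 then gives an asymptotically valid interval whose limiting distance from the optimal interval is at most

$$2\,\frac{1+\gamma}{1-\gamma}\,\epsilon_{\mathcal W},\qquad \epsilon_{\mathcal W}:=\inf_{w\in\mathcal W}\|w-w^\sharp\|_{L^1(\beta)}. \tag{1}$$

Here $\beta$ is the sampling distribution and $\mathcal W$ is a known class, compact in the uniform norm. Thus validity is free of assumptions, but optimality still requires realizability. Our objective is to remove that requirement.

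We first minimize the distributional Bellman residual over all measurable weights below a level $C$ (Section 4). The cost of this constraint depends only on the tail of $w^\sharp$. We therefore replace function classes by *tail conditions*, which restrict the size of $w^\sharp$ and say nothing about its shape (Section 5).

Our main result gives the exact asymptotic minimax error under each tail condition (Theorem 6.1). The error is zero precisely when the condition is uniformly integrable. Section 7 constructs the estimator that attains it and bounds its finite-sample error at a fixed level $C$. Sections 2 and 3 review earlier work and fix the setting.

**Mathematical notation.** We write $a\wedge b=\min\{a,b\}$ and $a_+=\max\{a,0\}$. For a finite signed measure $P$, let $\|P\|=|P|(\mathcal X)$ and $\langle f,P\rangle=\int f\,dP$. Let $fP$ be the measure with density $f$ relative to $P$. The density of the $\beta$-absolutely continuous part of $P$ is $DP$, and $\|\cdot\|_1$ is the norm of $L^1(\beta)$. The Hausdorff distance $d_H$ between intervals is the larger of their two endpoint differences.

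## 2 Related Work

We group earlier results by whether their guarantees are non-asymptotic or asymptotic. Table 1 summarizes the closest ones.

Among non-asymptotic methods, Jiang and Huang (2020) obtain valid intervals when either the Q-function or the weight is realizable. Huang et al. (2023) introduce recursively clipped occupancies and learn them in low-rank MDPs. The closest recent work is van der Laan and Kallus (2026). They define a coverage-stopped occupancy ratio, relate its missing mass to the uncertainty in the value, and estimate it through a clipped, contractive recursion. Their approach rests on approximating the ratio in a given class and also learns a coverage classifier. The stopped and clipped recursions below come from this line of work. Van der Laan and Kallus also observe that the adjoint Bellman map contracts $f$-divergences, an idea we use in Section D.

Among asymptotic methods, Kallus and Uehara (2020) give efficient estimators under coverage. Mehrabi and Wager (2024) allow heavy-tailed weights, while retaining absolute continuity and conditions on the nuisance estimates. For one-step problems without overlap, Khan et al. (2023) derive bounds from smoothness. The optimal interval studied here is that of [OPI].

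Table 1: Methods that allow insufficient exploration.

| Method | Prior knowledge used | Guarantee |
|---|---|---|
| Jiang and Huang (2020) | Class containing the Q-function or weight | Valid interval |
| Huang et al. (2023) | Low-rank density features | Clipped occupancy |
| van der Laan and Kallus (2026) | Ratio and classifier classes | Stopped occupancy, value lower bound |
| [OPI] | Compact class containing $w^\sharp$ | Optimal interval |
| This paper | Uniformly integrable tail bound | Optimal interval, matching converse |

We add consistency without approximation assumptions, an exact converse, and near-minimax rates. The converse combines the category approach to non-estimability (Le Cam and Schwartz, 1960) with a resampling device from distribution-free inference (Barber, 2020). Our rule for combining clipping levels is in the spirit of Lepski (1990).

## 3 Preliminaries

**Offline policy evaluation.** Fix standard Borel spaces $\mathcal S$ and $\mathcal A$, a target policy $\pi$, and $\gamma\in(0,1)$. Put $\mathcal X=\mathcal S\times\mathcal A$. An *instance* consists of an environment with rewards in $[-1,1]$ and a probability measure $\beta$ on $\mathcal X$.

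Let $\iota$ and $T$ be the initial law and transition operator on $\mathcal X$ under $\pi$, and let $\rho$ be the mean reward. The normalized Q-function and value satisfy
$$q=(1-\gamma)\rho+\gamma T^*q,\qquad |q|\le1,\qquad J=\langle q,\iota\rangle .$$
We append an action drawn from $\pi$ to each observed initial or next state. The data then consist of independent $y_1,\dots,y_n\sim\iota$ and independent transitions $(x_i,r_i,x_i')$, $i\le n$, with $x_i\sim\beta$.

**Bellman residual.** For $w\in L^1(\beta)$, define the inflow and the distributional Bellman residual by
$$\nu(w)=(1-\gamma)\iota+\gamma T(w\beta),\qquad \mathcal R(w)=\frac{\nu(w)-w\beta}{1-\gamma}.$$
The Bellman equation gives
$$J=\langle\rho,w\beta\rangle+\langle q,\mathcal R(w)\rangle. \tag{2}$$

**Optimal interval.** Let $\mathcal I_\star=[L_\star,U_\star]$ be the smallest closed interval containing the values of all environments that generate the same data law. As in Lemma B.2 of [OPI], these environments may use an additional absorbing state $\perp$. The minimax bias $\epsilon_\star$ is half the length of $\mathcal I_\star$.

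**Empirical estimates.** Let $\hat\iota$ and $\hat\beta$ be the empirical laws of the $y_i$ and $x_i$, and put
$$\hat\nu(w)=(1-\gamma)\hat\iota+\frac\gamma n\sum_{i=1}^n w(x_i)\delta_{x_i'} .$$

## 4 Irreducible Bias and Clipped Weights

For $C\in[1,\infty]$, let $F_C(w)=D\nu(w)\wedge C$. The map $D$ is linear and positive, with $\|DP\|_1\le\|P\|$. Hence $F_C$ is a monotone $\gamma$-contraction on $L^1(\beta)$.

**Definition 4.1** (Clipped weight and interval). *Let $w^C\ge0$ be the unique fixed point of $F_C$, and let $w^\sharp=w^\infty$. Define $\epsilon_C=1-\|w^C\|_1$ and*
$$\mathcal I^C=[L^C,U^C]:=\big[\langle1+\rho,w^C\beta\rangle-1,\ \ 1-\langle1-\rho,w^C\beta\rangle\big].$$

In [OPI], the projected occupancy is defined by restriction to the support of $\beta$. On a continuous space that measure need not have a $\beta$-density. Whenever it does, its density is a fixed point of $F_\infty$, so the definitions agree.

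Write $\tau(C)=\|(w^\sharp-C)_+\|_1$ for $C\ge 0$.

**Theorem 4.1.** *For every $C\in[1,\infty]$ and every $w\in L^1(\beta)$ with $w\le C$,*
$$\epsilon_C+\|w-w^C\|_1\ \le\ \|\mathcal R(w)\|\ \le\ \epsilon_C+\frac{1+\gamma}{1-\gamma}\|w-w^C\|_1. \tag{3}$$
*The intervals $\mathcal I^C$ decrease in $C$, with $\mathcal I^\infty=\mathcal I_\star$ and $\epsilon_\infty=\epsilon_\star$. Moreover,*
$$d_H(\mathcal I^C,\mathcal I_\star)\le 2\Big(\frac{\tau(C)}{1-\gamma}\wedge\tau(0)\Big). \tag{4}$$

The proof is in Section A. At $C=\infty$, the right side of (3) is the bound of [OPI], and the left side is a converse to it. For finite $C$, (3) identifies $w^C$ as the unique residual minimizer among all weights below $C$.

## 5 Problem Setup: Interval Estimation under a Tail Condition

The bound (4) depends only on the law of $w^\sharp(x)$ for $x\sim\beta$, which we call the *weight law*.

**Definition 5.1** (Tail condition). *A tail condition is a nonempty set $\Lambda$ of laws on $[0,\infty)$ with mean at most one, which contains every law stochastically smaller than one of its members. We write $\mathfrak P(\Lambda)$ for the instances whose weight law lies in $\Lambda$.*

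Examples are $w^\sharp\le C$, $\int(w^\sharp)^2d\beta\le B$, and boundedness by an unknown constant. None implies sufficient exploration, since each permits $w^\sharp=0$.

For a law $\lambda$, let $\tau_\lambda(C)=\int(u-C)_+\,d\lambda(u)$. Define
$$\theta_C=\sup_{\lambda\in\Lambda}\Big(\frac{\tau_\lambda(C)}{1-\gamma}\wedge\tau_\lambda(0)\Big),\qquad \Theta(\Lambda)=\lim_{C\to\infty}\theta_C .$$
The limit exists because $\theta_C$ is nonincreasing.

An *estimator* is a sequence of possibly randomized intervals $\hat{\mathcal I}_n=[\hat L_n,\hat U_n]$. Without loss of generality, its endpoints lie in $[-1,1]$.

**Definition 5.2** (Universal validity). *An estimator is universally valid if $(\hat L_n-L_\star)_++(U_\star-\hat U_n)_+\to0$ in probability on every instance.*

This is the form of validity delivered by the convergence argument of [OPI]. Our valid estimators satisfy it almost surely, so after any fixed enlargement they eventually contain $\mathcal I_\star$.

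**Problem 5.1.** *Given $\Lambda$, minimize the worst asymptotic error on $\mathfrak P(\Lambda)$ among universally valid estimators.*

## 6 The Exact Minimax Error

**Theorem 6.1** (Main result). *Let $\Lambda$ be any tail condition.*

1. *There is a universally valid estimator such that, on every instance in $\mathfrak P(\Lambda)$,*
$$\limsup_n d_H(\hat{\mathcal I}_n,\mathcal I_\star)\le2\Theta(\Lambda)\quad\text{almost surely.}$$
2. *If $\mathcal S$ is uncountable, every universally valid estimator satisfies*
$$\sup_{\mathfrak P(\Lambda)}\ \liminf_n\ \mathbb E\,d_H(\hat{\mathcal I}_n,\mathcal I_\star)\ge2\Theta(\Lambda).$$
3. *If $\mathcal S$ is uncountable, then over all estimators, valid or not,*
$$\inf_{(\hat{\mathcal I}_n)}\ \sup_{\mathfrak P(\Lambda)}\ \limsup_n\ \mathbb E\,d_H(\hat{\mathcal I}_n,\mathcal I_\star)=\Theta(\Lambda).$$

*Proof (sketch).* Part 1 is Theorem 7.2. For the lower bounds, the policy starts in a continuous region that the data sample rarely. If the sampling law there is discrete, the region is uncovered, and a valid estimator must eventually report this. Baire's theorem makes "eventually" uniform over some ball of discrete laws. Resampling then transfers the same report to one fixed law that covers the region. Section C proves parts 2 and 3 in full. ∎

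The lower bounds hold at fixed instances as $n\to\infty$. They therefore rule out even pointwise consistency.

**Corollary 6.2.** *For uncountable $\mathcal S$, the following are equivalent:*

- *$\Lambda$ is uniformly integrable, that is, $\sup_{\lambda\in\Lambda}\tau_\lambda(C)\to0$.*
- *Some estimator converges in probability to $\mathcal I_\star$ throughout $\mathfrak P(\Lambda)$.*
- *Some universally valid estimator converges almost surely to $\mathcal I_\star$ throughout $\mathfrak P(\Lambda)$.*

*Proof.* We have $\sup_\lambda\tau_\lambda(C)\le\theta_C\le\sup_\lambda\tau_\lambda(C)/(1-\gamma)$. Apply parts 1 and 3. ∎

For example, a known bound on $\int w^\sharp\log(1+w^\sharp)\,d\beta$ suffices. The weight, rewards and transitions need only be measurable. We can also compare directly with (1).

**Corollary 6.3.** *Let $\mathcal W$ be uniformly bounded by $C\ge1$. A universally valid estimator that knows only $C$ satisfies, on every instance,*
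$$\limsup_n d_H(\hat{\mathcal I}_n,\mathcal I_\star)\le\frac{2\tau(C)}{1-\gamma}\le\frac{2\epsilon_{\mathcal W}}{1-\gamma}\quad\text{almost surely.}$$
*Suppose that $\mathcal S$ is uncountable. Then the factor $2/(1-\gamma)$ cannot be reduced, even for one-element classes. Moreover, for every universally valid estimator and every $\eta>0$, there is an instance with bounded $w^\sharp$ and $\mathcal I_\star=\{1\}$ on which $\limsup_n\mathbb E\hat L_n\le-1+\eta$.*

The proof is in Section C. The last statement shows that a finite but unknown bound on the weight is not enough.

## 7 Estimation of the Optimal Interval

### 7.1 A fixed clipping level

Choose nested finite Borel partitions $\mathcal Q_n$ that generate the Borel sets of $\mathcal X$ and have $m_n=o(n)$ cells. They exist on every standard Borel space: add the members of a countable generating family sufficiently slowly. A *step function* is a function that is constant on each cell.

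Let $\hat w^C$ be the nonnegative step function whose values solve
$$\hat w^C_A=\frac{\hat\nu(\hat w^C)(A)}{\hat\beta(A)}\wedge C,\qquad A\in\mathcal Q_n, \tag{5}$$
with $\hat w^C_A=0$ when $\hat\beta(A)=0$. The right side defines a monotone $\gamma$-contraction in $L^1(\hat\beta)$. Thus the solution is unique, increases with $C$, and can be computed by iteration from zero. Summing (5) against $\hat\beta$ gives $\langle\hat w^C,\hat\beta\rangle\le1$. Set
$$\hat{\mathcal I}_n^C=[\hat L^C_n,\hat U^C_n]:=\Big[\frac1n\sum_i\hat w^C(x_i)(1+r_i)-1,\ \ 1-\frac1n\sum_i\hat w^C(x_i)(1-r_i)\Big].$$
These intervals are nonempty and decrease in $C$.

**Proposition 7.1.** *For every instance and every $C\in[1,\infty)$, $\hat{\mathcal I}^C_n\to\mathcal I^C$ almost surely.*

The proof is in Section B.

### 7.2 Combining the levels

By Theorem 6.1, universal validity limits how far we can trust large clipping levels. We allow the interval at each level to be shortened only by the amount that $\Lambda$ permits.

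**Algorithm 7.1.** Compute $\hat{\mathcal I}^C_n$ for $C=1,\dots,n$, and return the endpoints
$$\hat L_n=\min_{C\le n}\{\hat L_n^C+2(\theta_C-\theta_n)\},\qquad \hat U_n=\max_{C\le n}\{\hat U_n^C-2(\theta_C-\theta_n)\}.$$
The output contains $\hat{\mathcal I}_n^n$ and is contained in $[-1,1]$.

**Theorem 7.2.** *On every instance, Algorithm 7.1 satisfies $\limsup_n\hat L_n\le L_\star$ and $\liminf_n\hat U_n\ge U_\star$ almost surely. On $\mathfrak P(\Lambda)$, it also satisfies the bound in Theorem 6.1(1).*

*Proof.* Work on the event where Proposition 7.1 holds for all integers $C$. For each fixed $C$,
$$\liminf_n\hat U_n\ge U^C-2(\theta_C-\Theta)\ge U_\star-2(\theta_C-\Theta).$$
Letting $C\to\infty$ proves validity of the upper endpoint.

On $\mathfrak P(\Lambda)$, (4) gives $U^C\le U_\star+2\theta_C$. Fix $k$. Each term of the maximum with $C<k$ has limit at most $U_\star+2\Theta$. Every term with $C\ge k$ is at most $\hat U_n^k$, whose limit is at most $U_\star+2\theta_k$. Letting $k\to\infty$ gives $\limsup_n\hat U_n\le U_\star+2\Theta$. The lower endpoint is symmetric. ∎

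### 7.3 Finite-sample error

Let $\sigma=\nu(w^\sharp)-w^\sharp\beta$ be the inflow into the uncovered region. For a finite partition $\mathcal Q$, define
$$\alpha_C(\mathcal Q)=\min_{v}\|w^\sharp-v\|_1+\sum_{A\in\mathcal Q}\big(\sigma(A)\wedge4C\beta(A)\big),$$
where $v$ ranges over step functions with values in $[0,C]$. The sum measures how much the cells mix covered and uncovered points.

**Theorem 7.3.** *There is an absolute constant $c$ such that, for every instance, every $n\ge1$, every finite $C\ge1$, and every partition $\mathcal Q$ with $m$ cells, the interval computed on $\mathcal Q$ satisfies*
$$\mathbb E\,d_H(\hat{\mathcal I}_n^{4C},\mathcal I_\star)\le c\sqrt{\frac{C}{(1-\gamma)n}}+\frac{c}{(1-\gamma)^3}\Big(\alpha_C(\mathcal Q)+\frac{Cm}{n}\Big).$$

The proof is in Section D. Although clipping is nonsmooth, the number of cells enters at order $m/n$ rather than $\sqrt{m/n}$. This gives the correct exponent in the next result.

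**Corollary 7.4.** *Let $\mathcal X=[0,1)^d$ and let $\mathcal Q^{(j)}$ be its dyadic partition of side $2^{-j}$. Fix $s>0$ and $B,C\ge1$. Consider the instances with $\alpha_C(\mathcal Q^{(j)})\le B2^{-js}$ for all $j\ge0$. A universally valid estimator has worst-case expected error*
$$O\big(n^{-1/2}+n^{-s/(s+d)}\big)$$
*on this class. Already with a single action, every estimator has worst-case expected error*
$$\Omega\big(n^{-1/2}+(n\log n)^{-s/(s+d)}\big).$$

The proof is in Section E. As an example with $s\le1$, suppose that $\beta$ has a bounded density and is carried by a region with Lipschitz boundary. The hypothesis holds for some $B$ if $\sigma$ vanishes on that region and $w^\sharp\le C$ is $s$-Hölder there.

## 8 Conclusion

The optimal interval can be estimated without sufficient exploration and without realizability. Among tail conditions on uncountable state spaces, uniform integrability is exactly what is required. When it fails, the minimax error is $\Theta(\Lambda)$, and universal validity doubles it.

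Our validity guarantee is asymptotic, as in [OPI]. We have not closed the logarithmic gap in Corollary 7.4, and we do not claim that the factor $(1-\gamma)^{-3}$ in Theorem 7.3 is optimal.

## References

- [OPI] *Offline Policy Interval Estimation without Sufficient Exploration or Realizability.* Manuscript.
- M. G. Azar, R. Munos and H. J. Kappen (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning* 91.
- R. F. Barber (2020). Is distribution-free inference possible for binary regression? *Electronic Journal of Statistics* 14.
- A. Huang, J. Chen and N. Jiang (2023). Reinforcement learning in low-rank MDPs with density features. arXiv:2302.02252.
- N. Jiang and J. Huang (2020). Minimax value interval for off-policy evaluation and policy optimization. *NeurIPS*.
- N. Kallus and M. Uehara (2020). Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. *JMLR* 21.
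- S. Khan, M. Saveski and J. Ugander (2023). Off-policy evaluation beyond overlap: partial identification through smoothness. arXiv:2305.11812.
- L. Le Cam and L. Schwartz (1960). A necessary and sufficient condition for the existence of consistent estimates. *Annals of Mathematical Statistics* 31.
- O. V. Lepski (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications* 35.
- M. Mehrabi and S. Wager (2024). Off-policy evaluation in Markov decision processes under weak distributional overlap. arXiv:2402.08201.
- L. van der Laan and N. Kallus (2026). Fitted occupancy-ratio evaluation without Bellman completeness. arXiv:2607.05375.
- Y. Wu and P. Yang (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics* 47; arXiv:1504.01227.

## A Proof of Theorem 4.1

**Residual bounds.** Define the overflow $O(w)=\nu(w)-F_C(w)\beta$. It is the singular part of $\nu(w)$ plus $(D\nu(w)-C)_+\beta$. The measure $O(w^C)=(1-\gamma)\mathcal R(w^C)$ is nonnegative and has mass $(1-\gamma)(1-\|w^C\|_1)$. Therefore $\|\mathcal R(w^C)\|=\epsilon_C\ge0$. The upper bound in (3) follows from the triangle inequality.

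For real $a,a'$ and $u\le C$,
$$|a-u|=(a-C)_++|a\wedge C-u|,$$
$$|a-a'|=|(a-C)_+-(a'-C)_+|+|a\wedge C-a'\wedge C|.$$
Integrating these identities and adding the singular parts gives, for $w\le C$,
$$(1-\gamma)\|\mathcal R(w)\|=\|O(w)\|+\|F_C(w)-w\|_1,$$
$$\|O(w)-O(w^C)\|+\|F_C(w)-w^C\|_1=\|\nu(w)-\nu(w^C)\|\le\gamma\|w-w^C\|_1 .$$
Apply the reverse triangle inequality to both terms on the right of the first line, and then use the second line. This gives
$$(1-\gamma)\|\mathcal R(w)\|\ge\|O(w^C)\|+\|w-w^C\|_1-\gamma\|w-w^C\|_1,$$
which is the lower bound in (3).

**The optimal interval.** Environments with the same data law have the same $\iota$, and their $T$ and $\rho$ agree $\beta$-almost everywhere. They therefore share $w^\sharp$ and $\mathcal R(w^\sharp)$. By (2), their values lie within $\epsilon_\infty$ of $\langle\rho,w^\sharp\beta\rangle$, that is, in $\mathcal I^\infty$.

The nonnegative measure $\mathcal R(w^\sharp)$ is singular, so it is carried by a Borel $\beta$-null set $N$. Following [OPI], send every point of $N$ to $\perp$, and assign reward $+1$ on $N$ and at $\perp$. The data law is unchanged and the new Q-function equals $1$ on $N$. By (2), the new value is $U^\infty$. Reward $-1$ gives $L^\infty$. Hence $\mathcal I^\infty=\mathcal I_\star$ and $\epsilon_\infty=\epsilon_\star$.

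**The cost of clipping.** Iterating the monotone maps $F_C$ from zero shows that $w^C$ increases with $C$. Since $0\le1\pm\rho\le2$, the intervals are nested and $d_H(\mathcal I^C,\mathcal I_\star)\le2\|w^\sharp-w^C\|_1$. The last norm is at most $\|w^\sharp\|_1=\tau(0)$. By contraction, it is also at most
$$\frac{\|F_C(w^\sharp)-w^\sharp\|_1}{1-\gamma}=\frac{\tau(C)}{1-\gamma}.\qquad∎$$

## B Proof of Proposition 7.1

Let $v_n=\mathbb E_\beta[w^C\mid\mathcal Q_n]$, set to zero on null cells. Then $0\le v_n\le C$ and $\|v_n\|_1\le1$. Martingale convergence gives $\|v_n-w^C\|_1\to0$.

Put $\nu=\nu(w^C)$. Let $d_n=\nu(A)/\beta(A)$ on each cell $A$ with $\beta(A)>0$. We claim that $d_n\to D\nu$ $\beta$-almost everywhere. Indeed, with $\bar\nu=\nu+\beta$, the cell ratios $\nu(A)/\bar\nu(A)$ and $\beta(A)/\bar\nu(A)$ converge $\bar\nu$-almost everywhere to $d\nu/d\bar\nu$ and $d\beta/d\bar\nu$, again by martingale convergence. The second limit is positive $\beta$-almost everywhere, and there the quotient of the limits is $D\nu$. Bounded convergence now yields $\|d_n\wedge C-v_n\|_1\to0$.

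By contraction of (5),
$$(1-\gamma)\|\hat w^C-v_n\|_{L^1(\hat\beta)}\le\sum_A\big|\hat\nu(v_n)(A)\wedge C\hat\beta(A)-v_{n,A}\hat\beta(A)\big| .$$
For $v\in[0,C]$, the function $(a,b)\mapsto(a\wedge Cb)-vb$ is $1$-Lipschitz in $a$ and $C$-Lipschitz in $b$. The right side is therefore at most
$$Z_n+\gamma\|v_n-w^C\|_1+\|d_n\wedge C-v_n\|_1,$$
where
$$Z_n=\sum_A|\hat\nu(v_n)(A)-\nu(v_n)(A)|+C\sum_A|\hat\beta(A)-\beta(A)|.$$

For deterministic $0\le v\le C$, the variable $\hat\nu(v)(A)$ is a sum of independent variables in $[0,C/n]$ and has mean $\nu(v)(A)$. Thus
$$\operatorname{Var}\hat\nu(v)(A)\le\frac{C\nu(v)(A)}n,\qquad \operatorname{Var}\hat\beta(A)\le\frac{\beta(A)}n. \tag{6}$$
Cauchy–Schwarz gives $\mathbb EZ_n\le2C\sqrt{m_n/n}\to0$. Changing one of the $2n$ observations changes $Z_n$ by at most $4C/n$. McDiarmid's inequality and the Borel–Cantelli lemma imply $Z_n\to0$ almost surely.

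We may consequently replace $\hat w^C$ by $v_n$ in both endpoints, with error tending to zero almost surely. By Hoeffding's inequality and Borel–Cantelli,
$$\frac1n\sum_iv_n(x_i)(1\pm r_i)-\langle1\pm\rho,v_n\beta\rangle\to0\quad\text{almost surely.}$$
Since $v_n\to w^C$ in $L^1(\beta)$, the proposition follows. ∎

## C Proofs of Theorem 6.1 and Corollary 6.3

For $a\in(0,1]$, an *$a$-family* consists of:

- numbers $c\in[(1-\gamma)a,a]$ and $b\in(0,1)$;
- a function $g\ge0$ on $(b,1)$ with integral $a-c$;
- for a set of $t\in(0,b)$ with infimum zero, functions $h_t>0$ on $(0,t)$ with integral $c$.

Its *laws* are the distributions of $h_t1_{(0,t)}+g1_{(b,1)}$ under Lebesgue measure on $(0,1)$.

### C.1 Extracting a family

**Lemma C.1.** *If $0<a<\Theta(\Lambda)$, there is an $a$-family whose laws all belong to $\Lambda$.*

*Proof.* Fix $a'\in(a,\Theta)$. For each integer $k\ge1$, choose $\lambda_k\in\Lambda$ with $\tau_{\lambda_k}(k)>(1-\gamma)a'$ and mean greater than $a'$. Let $f_k$ be a nonincreasing function on $(0,1)$ with law $\lambda_k$. Its mean is at most one, so $f_k(u)\le1/u$.

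By Helly's selection theorem, pass to a subsequence along which $f_k\to f$ pointwise and $\int f_k\to M\ge a'$. Put $c_\star=M-\int f$. Bounded convergence on $(t,1)$ gives
$$\int_0^tf_k\to c_\star+\int_0^tf\qquad(0<t<1). \tag{7}$$
For $k>1/t$, the function $(f_k-k)_+$ vanishes on $(t,1)$, so $\int_0^tf_k>(1-\gamma)a'$. Letting $k\to\infty$ and then $t\to0$ shows that $c_\star\ge(1-\gamma)a'$.

If $c_\star>a$, take $c=a$. Otherwise, take $c<c_\star$ close enough to $c_\star$ that $c\ge(1-\gamma)a$ and $a-c<\int f$. In either case, monotone convergence provides $j$ and $b\in(0,1)$ with $\int_b^1\inf_{k\ge j}f_k\ge a-c$. Scale this infimum down to obtain $g$.

Given $t_0\in(0,b)$, (7) provides $k\ge j$ with $\int_0^{t_0}f_k>c$. Let $t=\sup\{u\le t_0:f_k(u)>0\}$, and scale $f_k$ down on $(0,t)$ to obtain $h_t$. Then $h_t1_{(0,t)}+g1_{(b,1)}\le f_k$, so its law belongs to $\Lambda$. ∎

### C.2 A covered instance that the estimator treats as uncovered

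**Lemma C.2.** *Let $\mathcal S$ be uncountable and fix an $a$-family. Suppose that an estimator satisfies $\limsup_n\mathbb E\hat L_n\le-1+e$ on every instance with $w^\sharp=0$. For every $\eta>0$, there is an instance whose weight law is a law of the family and for which*
$$\mathcal I_\star=[2a-1,1],\qquad\limsup_n\mathbb E\hat L_n\le-1+e+\eta .$$

*Proof.* **The environment.** By the Borel isomorphism theorem, identify $\mathcal S$ with a disjoint union $S_0\sqcup S_1\sqcup\{o\}$, where $S_0$ and $S_1$ are copies of $(0,1)$ and $(b,1)$. Denote their Lebesgue measures by $\ell_0$ and $\ell_1$. Transitions will ignore the action, and sampled actions will follow $\pi$, so we suppress actions.

Let $\zeta=g\ell_1/(a-c)$, or any probability measure on $S_1$ if $c=a$. Since $(1-\gamma)a\le c\le a$, there is $p\in[0,1]$ with
$$(1-\gamma)a+\gamma pc=c. \tag{8}$$
Take $\iota=a\ell_0+(1-a)\delta_o$. The next-state law is $p\ell_0+(1-p)\zeta$ from $S_0$, and $\zeta$ from $S_1$. The state $o$ is absorbing, and every reward equals $1$.

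Only the sampling law will vary. For a probability measure $\xi$ on $S_0$, let $\beta_\xi=b\xi+\ell_1$, and let $\psi_n(\xi)$ be the corresponding value of $\mathbb E\hat L_n$.

**Discrete sampling.** Let $Z$ be the set of discrete probability measures on $S_0$, with the total variation metric. It is a closed subset of $\ell^1(S_0)$ and hence complete. Each $\psi_n$ is continuous, because $|\psi_n(\xi)-\psi_n(\xi')|\le n\|\xi-\xi'\|$.

For $\xi\in Z$ we have $\iota\perp\beta_\xi$, so $w^\sharp=0$. The closed sets
$$Z_N=\{\xi\in Z:\psi_n(\xi)\le-1+e+\eta\text{ for all }n\ge N\}$$
therefore cover $Z$. By Baire's theorem, some $Z_N$ contains a ball of $Z$ with center $\xi_0$ and radius $\varepsilon>0$.

**Covering the starting region.** Choose $t$ in the family with $2t/b<\varepsilon$. The map $\phi(u)=c^{-1}\int_0^uh_t$ is a homeomorphism from $(0,t)$ onto $S_0$. Let $\kappa$ be the image under $\phi$ of the uniform law on $(0,t)$. Then $\kappa$ is nonatomic and $(h_t\circ\phi^{-1})\,t\kappa=c\ell_0$. Put
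$$\xi_1=(1-t/b)\xi_0+(t/b)\kappa,\qquad\text{so that}\quad\beta_{\xi_1}=(b-t)\xi_0+t\kappa+\ell_1 .$$

Define $w$ to be zero at $o$ and at the atoms of $\xi_0$, to be $h_t\circ\phi^{-1}$ elsewhere on $S_0$, and to be $g$ on $S_1$. Its law under $\beta_{\xi_1}$ is the family's law at $t$, and $w\beta_{\xi_1}=c\ell_0+(a-c)\zeta$. Equation (8) gives
$$\nu(w)=w\beta_{\xi_1}+(1-\gamma)(1-a)\delta_o .$$
Hence $w=w^\sharp$ and $\mathcal I_\star=[2a-1,1]$.

**Resampling.** Draw $z_1,\dots,z_M$ independently from $\kappa$, and set
$$\xi_z=(1-t/b)\xi_0+\frac{t}{bM}\sum_{j=1}^M\delta_{z_j}.$$
This measure is discrete and within $2t/b$ of $\xi_0$, so it belongs to $Z_N$.

A draw from its last component selects an index $j$ uniformly. Among $n$ draws from $\beta_{\xi_z}$, some index is selected twice with probability at most $n^2/M$. Replacing each repeated selection by a fresh draw from $\kappa$ produces, unconditionally, an independent sample from $\beta_{\xi_1}$. The remaining data are generated by the same kernels in both experiments. Thus, for $n\ge N$,
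$$\psi_n(\xi_1)\le\mathbb E_z\psi_n(\xi_z)+2n^2/M\le-1+e+\eta+2n^2/M .$$
For each fixed $n$, let $M\to\infty$. The instance $\beta_{\xi_1}$ depends on neither $n$ nor $M$, which completes the proof. ∎

### C.3 Completing the proofs

*Theorem 6.1(2).* There is nothing to prove if $\Theta=0$. Otherwise take $a\in(0,\Theta)$. When $w^\sharp=0$ we have $L_\star=-1$, so a universally valid estimator meets the hypothesis of Lemma C.2 with $e=0$. The two lemmas give an instance in $\mathfrak P(\Lambda)$ with $\liminf_n\mathbb E\,d_H\ge2a-\eta$. Let $a\uparrow\Theta$ and $\eta\downarrow0$.

*Theorem 6.1(3).* Let $e=\sup_{\mathfrak P(\Lambda)}\limsup_n\mathbb E\,d_H$ for an arbitrary estimator. Every instance with $w^\sharp=0$ belongs to $\mathfrak P(\Lambda)$, so Lemma C.2 applies with this $e$. For every $a\in(0,\Theta)$ and $\eta>0$, the two lemmas give $e\ge2a-e-\eta$. Hence $e\ge\Theta$.

For the upper bound, move both endpoints of Algorithm 7.1 inward by $\Theta$. By Theorem 7.2, each then has error at most $\Theta+o(1)$ almost surely. If they cross, return their midpoint. It lies in $[U_\star-\Theta-o(1),\,L_\star+\Theta+o(1)]$, so it is within $\Theta+o(1)$ of both true endpoints. The errors are bounded, so the bound passes to expectations. ∎

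*Corollary 6.3.* Use $\hat{\mathcal I}^C_n$. Proposition 7.1 and Theorem 4.1 give validity and the first inequality. The second follows from $(w^\sharp-C)_+\le|w^\sharp-w|$ for $w\in\mathcal W$.

For sharpness, fix $a\in(0,1]$ and take
$$c=(1-\gamma)a,\qquad b=\tfrac12,\qquad g=2\gamma a,\qquad h_t=c/t,\qquad\mathcal W=\{2\gamma a\,1_{S_1}\}.$$
The instance constructed in Lemma C.2 has bounded $w^\sharp$ and $\epsilon_{\mathcal W}=c$. Its asymptotic expected error is at least $2a-\eta=2\epsilon_{\mathcal W}/(1-\gamma)-\eta$. Taking $a=1$ proves the last statement. ∎

## D Proof of Theorem 7.3

Write $K=4C$, $\hat w=\hat w^K$ and $\alpha=\alpha_C(\mathcal Q)$. Let $v$ attain the minimum in $\alpha$. Comparison with the zero function shows that $\|v\|_1\le2$.

Let $G$ be the union of the cells with $\sigma(A)<K\beta(A)$. Then
$$\|w^\sharp-v\|_1+\sigma(G)+K\beta(G^c)=\alpha. \tag{9}$$
Since $\|\nu(v)-v\beta-\sigma\|\le2\|w^\sharp-v\|_1$ and $0\le v\le K$, we obtain
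$$\sum_A\big|\nu(v)(A)\wedge K\beta(A)-v_A\beta(A)\big|\le2\alpha,\qquad|\nu(v)-v\beta|(G)\le2\alpha. \tag{10}$$

### D.1 Error of the weight

For nonnegative measures, define
$$H(P,Q)^2=\sum_A\big(\sqrt{P(A)}-\sqrt{Q(A)}\big)^2,$$
and let $H_G$ be the version restricted to cells in $G$. Both satisfy the triangle inequality, and each summand is at most $|P(A)-Q(A)|$. For cellwise minima,
$$H(P\wedge Q,P'\wedge Q')\le H(P,P')+H(Q,Q').$$
Cauchy–Schwarz gives $H(\sum_i P_i,\sum_i Q_i)^2\le\sum_i H(P_i,Q_i)^2$. Consequently,
$$H(\hat\nu(\hat w),\hat\nu(v))\le\sqrt\gamma\,h,\qquad h:=H(\hat w\hat\beta,v\hat\beta).$$

Put
$$Y=H(\hat\nu(v),\nu(v))+2\sqrt K\,H(\hat\beta,\beta)+\sqrt{2\alpha}.$$
A nonnegative variable $X$ with positive mean satisfies $\mathbb E(\sqrt X-\sqrt{\mathbb EX})^2\le\operatorname{Var}X/\mathbb EX$. Cells with mean zero contribute nothing, so (6) yields
$$\mathbb EY^2\le6\alpha+51Cm/n. \tag{11}$$

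On cells, $\hat w\hat\beta=\hat\nu(\hat w)\wedge K\hat\beta$. Compare this successively with $\nu(v)\wedge K\beta$, $v\beta$ and $v\hat\beta$. The first bound in (10) gives $h\le\sqrt\gamma\,h+Y$. Similarly, the second gives $H_G(\hat\nu(\hat w),v\hat\beta)\le\sqrt\gamma\,h+Y$. Since $1-\sqrt\gamma\ge(1-\gamma)/2$,
$$h\le\frac{2Y}{1-\gamma},\qquad H_G(\hat\nu(\hat w),v\hat\beta)\le\frac{2Y}{1-\gamma}. \tag{12}$$

Let $\hat\sigma=\hat\nu(\hat w)-\hat w\hat\beta$, whose mass on each cell is nonnegative. If $\hat\sigma(A)>0$, then $\hat\nu(\hat w)(A)>K\hat\beta(A)\ge4v_A\hat\beta(A)$. In that case
$$\hat\sigma(A)\le\hat\nu(\hat w)(A)\le4\Big(\sqrt{\hat\nu(\hat w)(A)}-\sqrt{v_A\hat\beta(A)}\Big)^2 .$$
Summing over cells in $G$ gives
$$\hat\sigma(G)\le16Y^2/(1-\gamma)^2. \tag{13}$$

### D.2 Error of the endpoints

Let $(x,r,x')$ be a generic transition. Define a step function $f$ by $f=0$ off $G$ and
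$$f_A=\mathbb E[(1-\gamma)(1+r)+\gamma f(x')\mid x\in A],\qquad A\subset G .$$
These cells have positive $\beta$-mass. The system is a contraction in the uniform norm, and its solution takes values in $[0,2]$. Thus
$$\chi=(1-\gamma)(1+r)+\gamma f(x')-f(x)$$
satisfies $|\chi|\le2$ and has conditional mean zero on each cell in $G$.

Write $\mathbb E_n$ for the average over the observed transitions. Expanding $\langle f,\hat\sigma\rangle$ and $\langle f,\sigma\rangle$ gives
$$\begin{aligned}(1-\gamma)(\hat L_n^K+1)&=(1-\gamma)\langle f,\hat\iota\rangle+\mathbb E_n[\hat w\chi]-\langle f,\hat\sigma\rangle,\\(1-\gamma)(L_\star+1)&=(1-\gamma)\langle f,\iota\rangle+\mathbb E[w^\sharp\chi]-\langle f,\sigma\rangle .\end{aligned} \tag{14}$$
We have $\mathbb E|\langle f,\hat\iota-\iota\rangle|\le n^{-1/2}$ and $0\le\langle f,\hat\sigma\rangle\le2\hat\sigma(G)$. By (9) and $\mathbb E[v1_G\chi]=0$, each of
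$$\langle f,\sigma\rangle,\qquad|\mathbb E[w^\sharp\chi]|,\qquad\mathbb E\big|\mathbb E_n[\hat w1_{G^c}\chi]\big|$$
is at most $2\alpha$. It remains to bound $\mathbb E_n[\hat w1_G\chi]$, which we split into two terms.

First, let $V_A=\mathbb E_n[1_A\chi]$ for $A\subset G$. Given the cells containing $x_1,\dots,x_n$, the conditional mean of $V_A^2$ is at most $4\hat\beta(A)/n$. Also $|\hat w_A-v_A|\le2\sqrt K\,|\sqrt{\hat w_A}-\sqrt{v_A}|$. Summing over occupied cells in $G$ and using $2ab\le a^2+b^2$, we obtain
$$\mathbb E\big|\mathbb E_n[(\hat w-v)1_G\chi]\big|\le\mathbb Eh^2+K\,\mathbb E\sum_A\frac{V_A^2}{\hat\beta(A)}\le\mathbb Eh^2+\frac{4Km}n. \tag{15}$$

Second, we use the standard total-variance argument (Azar et al., 2013). On a cell in $G$, Jensen's inequality gives
$$\mathbb E[\chi^2\mid x\in A]\le4(1-\gamma)+\gamma\,\mathbb E[f(x')^2\mid x\in A]-f_A^2 .$$
The right side is nonnegative on the other cells, where $f_A=0$. By (10),
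$$\mathbb E[v1_G\chi^2]\le4(1-\gamma)\|v\|_1+\langle f^2,\nu(v)-v\beta\rangle\le8(1-\gamma)+8\alpha .$$
Since $v\le C$ and $v1_G\chi$ is centered,
$$\mathbb E\big|\mathbb E_n[v1_G\chi]\big|\le\sqrt{\frac{8C(1-\gamma+\alpha)}n}\le\sqrt{\frac{8C(1-\gamma)}n}+2\alpha+\frac{2C}n. \tag{16}$$

Subtract the two lines of (14) and divide by $1-\gamma$. The estimates (11)–(13), (15) and (16) give the stated bound for the lower endpoint. Replacing $r$ by $-r$ treats the upper endpoint. ∎

## E Proof of Corollary 7.4

**Upper bound.** Apply Theorem 7.3 with $j=\lfloor\log_2n/(s+d)\rfloor$. These partitions are nested, generate the Borel sets, and have $o(n)$ cells. Proposition 7.1 therefore gives universal validity.

**Lower bound.** Let every state be absorbing, so that $w^\sharp=D\iota$. For the $n^{-1/2}$ term, take $\iota=\beta$ uniform and rewards $\pm1$ with an unknown constant mean. Then $\alpha_C=0$, and the problem is estimation of a Bernoulli mean.

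For the other term, let $S(p)$ be the support size of a distribution $p$ whose nonzero masses are at least $1/k$. Theorem 1 of Wu and Yang (2019) states that, for $k,N\ge2$, the minimax mean squared error $R$ for $S(p)/k$ from $N$ draws satisfies
$$\log(1/R)\asymp\max\big\{\sqrt{N\log k/k},\ N/k,\ 1\big\}.$$
Estimates may be restricted to $[0,1]$, where absolute error dominates squared error. Hence, for $N=\lfloor k/\log k\rfloor$ and all large $k$, the minimax mean absolute error is at least an absolute constant $c_0>0$. This remains true on the alphabet $\{1,\dots,k\}$, because the observed symbols can be relabeled by a uniformly random injection into that alphabet.

Fix $j\ge1$, and put $k=2^{jd-1}$ and $t=2^{-js}/2$. Let $u_1,\dots,u_k$ be the uniform laws on the level-$j$ cubes in the left half of $\mathcal X$, and let $u_0$ be uniform on the right half. Set all rewards to $1$, and take
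$$\iota=(1-t)u_0+\frac tk\sum_{i=1}^ku_i,\qquad\beta=(1-t)u_0+t\sum_{i=1}^kp_iu_i .$$
Then $0\le w^\sharp\le1$ and $L_\star=1-2t+2tS(p)/k$.

At levels $j$ and above, $\alpha_C=0$. At lower levels, the choice $v=1$ and the bound $\|\sigma\|\le t$ give $\alpha_C\le2t=2^{-js}$. Every such instance therefore belongs to the class.

Choose the smallest $j\ge2$ with $nt\le c_0N/2$. Then $2^{j(s+d)}\asymp n\log n$. Simulating a dataset requires a $\mathrm{Binomial}(n,t)$ number of draws from $p$. By Markov's inequality, $N$ draws suffice except with probability at most $c_0/2$.

An estimator of $L_\star$ with worst-case expected error $e_n$ thus yields an estimator of $S(p)/k$ with error at most $e_n/(2t)+c_0/2$. For all large $n$, it follows that
$$e_n\ge c_0t\asymp(n\log n)^{-s/(s+d)}.\qquad∎$$
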